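# Scalar Field Estimation with Lawnmower Surveys: Track Spacing and the Cross-Ratio of the Headings

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether mobile sensors can estimate a planar field along a route fixed in advance. The field is a sum of Gaussian kernels with a common known width and $\delta$-separated centres. The route covers a sufficiently large rectangle with equally spaced straight tracks in finitely many headings. We show that the readings determine the weights and centres at every track spacing, with a stability constant independent of the number of kernels, if and only if four of the headings have a transcendental cross-ratio. For all other headings, a large enough spacing makes the excitation matrix singular for some centres. With four or more headings, the transition spacing divided by $\delta$ lies, up to constants, between two powers of the height of the cross-ratios. The stability constants come from compactness and are not explicit.

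## I. Introduction

A team of mobile sensors can map a temperature or a concentration by recording it along their paths. A common model takes the field to be a combination of Gaussian kernels whose weights are learnt by an adaptive law. In [1], such a law is coupled to a coverage controller. The weights converge when a matrix integrated along the paths, the excitation matrix, is positive definite. In [2], Abdul Razak, Sukumar and Chung secure this condition by steering the sensors through every kernel centre, or through small neighbourhoods of the centres as in [3]; see also [4]. The centres must then be known, at least approximately, before the route is planned.

Surveys are often conducted in the opposite order: a lawnmower pattern is flown first and a model is fitted afterwards. In [5], sampling on equally spaced lines is studied for bandlimited fields, where the spacing has a Nyquist-type limit. The work closest to ours is that of Romero, Ulanovskii and Zlotnikov [6], on Gaussians centred at the points of $\mathbb Z^2$. There, parallel lines of irrational slope give stable recovery at any spacing, while a rational slope imposes a limit. That result needs a known lattice of centres, and rotating the lattice defeats the chosen heading. In [7], arbitrary separated centres are treated in one dimension, for kernels such as the hyperbolic secant.

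We therefore ask whether one pattern of straight tracks, however widely spaced, can serve all separated sets of centres at once. Consider $k$ headings, track spacing $D$, and kernels of a common known width with $\delta$-separated centres in a large rectangle. We associate a number $\kappa\in[1/2,\infty]$ with the headings and prove the following.

- If $D\le\kappa\delta/90$, the readings of speed-limited sensors determine the weights and centres with Lipschitz stability. The constant is independent of the number of kernels and of the rectangle, and small tracking errors are allowed.
- If $D>3k\kappa\delta$, readings on the tracks can fail to determine the weights, even when the centres are known.
- We have $\kappa=\infty$ exactly when four headings have a transcendental cross-ratio. Otherwise, for $k\ge4$, $\kappa$ lies between two powers of an arithmetic height, up to constants.

For example, the headings $0,1,2,3$ radians work at every spacing. All 180 whole-degree headings together do not.

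Restricting an almost periodic series to lines is an idea from [6]. Our use of Rolle's theorem and of Beurling's weak limits follows the tradition of [8]. The connection between small projections of point sets and algebraic slopes is due to Konyagin and Łaba [9] and, for cross-ratios, to Chang and Solymosi [10]. Transcendental cross-ratios also occur in X-ray tomography [11]. The main new step is to extract a point set with small projections from any field that the survey cannot see, even when that field has infinitely many, nearly coincident kernels.

Section II formulates the problem. Section III relates excitation to $\kappa$, and Section IV estimates $\kappa$. Sections V and VI give the consequences for sensor networks and for unknown centres. Section VII contains examples, and Section VIII concludes.

## II. Preliminaries and Problem Statement

We write $|\cdot|$ for Euclidean norm or cardinality, and $B(x,r)$ for a closed disc. A set is $\delta$-separated if its points are at mutual distance at least $\delta$. Lengths are measured in units of the kernel width, which does not affect $D/\delta$.

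A field on a rectangle $\mathcal Q\subset\mathbb R^2$ is *admissible* if
$$\phi(q)=\mathcal K(q)^\top a=\sum_{l=1}^p a^l e^{-|q-c_l|^2},$$
where $p$ is arbitrary, $a\in\mathbb R^p$, and the centres $c_l\in\mathcal Q$ are $\delta$-separated.

To compare admissible fields $\phi$ and $\hat\phi$, match a centre $c$ of the first with a centre $\hat c$ of the second when $|c-\hat c|<\delta/2$. Each centre has at most one partner. Writing $a,\hat a$ for the weights of a matched pair, put
$$\Delta(\phi,\hat\phi)^2=\sum_{\rm matched}\big(|\hat a-a|^2+a^2|\hat c-c|^2\big)+\sum_{\rm unmatched}(\text{weight})^2 .$$
For identical sets of centres, $\Delta$ is the distance between the weight vectors.

The *headings* are pairwise non-parallel unit vectors $u_j=(\cos\theta_j,\sin\theta_j)$, $j=1,\dots,k$, with unit normals $u_j^\perp$. The *tracks* are the lines on which $q\cdot u_j^\perp$ takes a fixed value in $o_j+D\mathbb Z$, where the offsets $o_j$ are arbitrary. Their union is denoted by $\mathcal P$.

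An *$\varepsilon$-survey* of $\mathcal Q$ consists of $N\ge1$ paths $x_i:[0,T]\to\mathbb R^2$ of speed at most $v$, with $vT\ge\varepsilon$. Every point of $\mathcal P\cap\mathcal Q$ must lie within $\varepsilon$ of one of the paths. The excitation matrix is
$$\mathcal S_T=\sum_{i=1}^N\int_0^T\mathcal K(x_i(t))\mathcal K(x_i(t))^\top dt .$$

**Definition 1.** The pattern is *uniformly exciting* if there are $M,\varepsilon,\eta>0$, depending only on the headings, $D$ and $\delta$, such that
$$\sum_{i=1}^N\int_0^T|\hat\phi(x_i(t))-\phi(x_i(t))|^2dt\ \ge\ \frac\eta v\,\Delta(\phi,\hat\phi)^2\tag{1}$$
for all offsets, all rectangles with both sides at least $M$, all $\varepsilon$-surveys, and all admissible $\phi,\hat\phi$.

In particular, (1) gives $\mathcal S_T\ge(\eta/v)I$ for every admissible set of centres.

For $j\ge3$ define the cross-ratios
$$\chi_j=\frac{\sin(\theta_j-\theta_1)\sin(\theta_3-\theta_2)}{\sin(\theta_j-\theta_2)\sin(\theta_3-\theta_1)},$$
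so that $\chi_3=1$ and $\chi_j\ne0$. The cross-ratio of any four headings is a rational function of these numbers.

Suppose that $k\ge4$ and all $\chi_j$ are algebraic. Let $\mathcal O$ be the ring of integers of $\mathbb Q(\chi_4,\dots,\chi_k)$, and let $\iota_1=\mathrm{id},\dots,\iota_m$ be the embeddings of this field in $\mathbb C$. Put $\mathfrak D=\{x\in\mathcal O:\chi_jx\in\mathcal O\text{ for all }j\}$. Following [12], the *height* is
$$H=[\mathcal O:\mathfrak D]\prod_{l=1}^mH_l,\qquad H_l=1+\sum_{j=4}^k|\iota_l\chi_j| .$$
If some $\chi_j$ is transcendental, set $H=\infty$. We shall use three known results.

**Theorem 1** ([12, Theorem 1.2] for $H<\infty$; [9, Corollary 3.7] for $H=\infty$). *For finite sets $Y\subset\mathbb R$,*
$$\liminf_{|Y|\to\infty}\frac{|Y+\chi_4Y+\dots+\chi_kY|}{|Y|}\ge H .$$

**Theorem 2** ([13, Lemma 5.2]). *Let a bipartite graph have two parts of size $n$ and $gn^2$ edges, with $g$ bounded below and $n$ large. Then the parts contain subsets $X,Y$ of size at least $gn/8$ such that each $x\in X$ is joined to each $y\in Y$ by at least $2^{-12}g^5n^2$ paths of length three.*

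**Theorem 3** (Plünnecke–Ruzsa [14]). *If nonempty finite sets of reals satisfy $|X+Y_j|\le K|X|$ for $j=1,\dots,s$, then $|Y_1+\dots+Y_s|\le K^s|X|$.*

Finally, let $\Pi_jq=q\cdot u_j$ and define
$$\kappa_r=\min_A\frac{r}{k|A|}\sum_{j=1}^k|\Pi_jA|,\qquad \kappa=\sup_{r>0}\kappa_r ,$$
where $A$ ranges over the nonempty 1-separated subsets of $B(0,r)$. Thus $\kappa$ is small when points can be arranged in crowded rows perpendicular to every heading. A row holds at most $2r+1$ points, so $\kappa\ge1/2$. The next lemma shows that approximate rows are enough to bound $\kappa$.

**Lemma 1.** *Suppose that for every $w>0$ there are arbitrarily large $R$ and nonempty 1-separated sets $A\subset B(0,R)$ such that each $\Pi_jA$ is covered by at most $K|A|/R$ intervals of length $w$. Then $\kappa\le4K/\pi$.*

*Proof.* Fix $r$ and put $A_x=A\cap B(x,r)$. Let $J(x)$ count the covering intervals, over all $j$, that meet the corresponding set $\Pi_jA_x$. A given interval is counted only if $x$ lies both in $B(0,R+r)$ and in a strip of width $2r+w$. Hence
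$$\int J(x)\,dx\le\frac{kK|A|}{R}\,2(R+r)(2r+w),\qquad\int|A_x|\,dx=\pi r^2|A| .$$
Some $x$ with $A_x\neq\emptyset$ therefore satisfies
$$\frac{rJ(x)}{k|A_x|}\le\frac{4K}{\pi}\Big(1+\frac rR\Big)\Big(1+\frac w{2r}\Big).$$

Let $w\to0$ and $R\to\infty$. Along a subsequence, $|A_x|$ and $J(x)$ are constant and the points of $A_x-x$ converge. The limit is 1-separated and has the same cardinality. Its $k$ projections have at most $J(x)$ points in total. Thus $\kappa_r\le4K/\pi$. ∎

## III. Excitation Along the Tracks

### A. Loss of rank at large spacing

**Proposition 1.** *Let $\kappa<\infty$, and let $\mathcal Q$ be a square of side $M\ge12D$. There is a nonempty $\delta$-separated set of $p$ centres in $\mathcal Q$ such that*
$$\operatorname{rank}\mathcal S_T\le\frac{3k\kappa\delta}{D}\,p$$
*whenever the sensors stay on tracks that meet $\mathcal Q$. In particular, the pattern is not uniformly exciting if $D>3k\kappa\delta$.*

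*Proof.* Take $r=M/(2\delta)$ and a set $A$ attaining $\kappa_r$. Place a translate $C$ of $\delta A$ in the inscribed disc of $\mathcal Q$. Then $\sum_j|\Pi_jC|\le2k\kappa\delta p/M$.

Along a track $q=su_j+tu_j^\perp$,
$$\phi(q)=\sum_{y\in\Pi_jC}e^{-(s-y)^2}\sum_{l:\ \Pi_jc_l=y}a^le^{-(t-c_l\cdot u_j^\perp)^2}.$$
So $|\Pi_jC|$ linear conditions on $a$ make $\phi$ vanish on the whole track. At most $\sqrt2M/D+1$ tracks of each heading meet $\mathcal Q$. The total number of conditions is therefore at most $(2\sqrt2+1/6)k\kappa\delta p/D$, and $2\sqrt2+1/6<3$. Every solution lies in $\ker\mathcal S_T$.

For the last assertion, use the survey with one sensor on each track. ∎

**Remark 1.** Requiring positive weights does not help. Adding a large constant to all the weights of a solution, and to those of the zero field, gives two positive fields with identical readings.

### B. Fields that vanish on the pattern

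The difference of two admissible fields can have nearly coincident centres, so we enlarge the class of kernels. Put $d=\delta/2$. A *doublet* is a functional
$$\mu[f]=\alpha f(c)+\beta\int_0^1\mathbf e\cdot\nabla f(c+sh\mathbf e)\,ds,$$
where $\alpha,\beta\in\mathbb R$, $|\mathbf e|=1$ and $0\le h\le d$. Its norm is $\|\mu\|=(\alpha^2+\beta^2)^{1/2}$ and its *base* is $c$. Its two *nodes* are $c$ and $c'=c+h\mathbf e$, counted with multiplicity. For $h>0$ the second term equals $\beta(f(c')-f(c))/h$.

A *system* is a finite or countable family of doublets $\mu_l$ in which nodes of different doublets are at least $d$ apart. Its field is
$$\Phi(q)=\sum_l\mu_l\big[e^{-|q-z|^2}\big],$$
where each $\mu_l$ acts on the variable $z$. The system is *normalised* if $c_0=0$, $\|\mu_0\|=1$, and $\|\mu_l\|\le e^{|c_l|}$ for all $l$.

**Lemma 2.** *If the field of a normalised system vanishes on $\mathcal P\cap E$, where $E$ is an open quadrant of any orientation with vertex $0$, then $\kappa<90D/\delta$.*

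*Proof.* Fix $0<w\le d/2$ and let $R$ be large. Constants in $O(\cdot)$ depend only on $\delta$, $D$ and $w$.

*Step 1: an identity for each heading.* Fix $u=u_j$. Choose the sign of $u^\perp$ so that $q\cdot u^\perp$ takes every positive value on $E$. Each track $q=su+tu^\perp$ with $t>0$ then meets $E$ in a segment.

On such a track,
$$e^{|q|^2}\Phi(q)=\sum_l\mu_l\big[e^{2q\cdot z-|z|^2}\big]$$
is an entire function of $s$, so it also vanishes at $s=\mathrm i\omega/2$ for real $\omega$. At those points the sum of the moduli of the terms grows at most linearly in $|\omega|$. We may therefore integrate against the Fourier transform of any real $\psi\in C_c^\infty(\mathbb R)$. It follows that the smooth real function
$$G(t)=\sum_l\mu_l\big[\psi(z\cdot u)\,e^{2tz\cdot u^\perp-|z|^2}\big]$$
has at least $L=\lfloor R/D\rfloor$ distinct zeros in $[0,R]$.

For real $y$, the operator $\frac12\frac d{dt}-y$ lowers this count by at most one, by Rolle's theorem applied to $e^{-2yt}G$. Hence, for every real polynomial $P$ with real roots and degree less than $L$, there is $\xi\in[0,R]$ such that
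$$\sum_l\mu_l\big[\psi(z\cdot u)\,P(z\cdot u^\perp)\,e^{2\xi z\cdot u^\perp-|z|^2}\big]=0.\tag{2}$$

*Step 2: significant doublets lie in crowded strips.* Put
$$b_l=\|\mu_l\|e^{-|c_l|^2},\qquad I_R=\{l:b_l\ge e^{-R^2}\}.$$
Then $0\in I_R$, and $|c_l|\le R+1$ for $l\in I_R$.

Let $\tau=e^{-R^{3/2}}$. For $l\in I_R$, define $z_l=c_l'$ if $|\beta_l|\ge\tau\|\mu_l\|$, and $z_l=c_l$ otherwise. This choice does not depend on the heading.

We claim that, for every $m\in I_R$, the strip $|(z-z_m)\cdot u|\le w$ contains at least $L-1$ nodes of doublets indexed by $I_{4R}$.

Suppose not. Let $P_0(s)=\prod_y(s-y\cdot u^\perp)$, where $y$ runs, with multiplicity, over the nodes in the strip of the doublets indexed by $I_{4R}\setminus\{m\}$. Then $\deg P_0\le L-2$. Let $\psi_0$ be a translate of a fixed bump function, equal to $1$ at $z_m\cdot u$ and supported within distance $w/2$ of that point. Define a factor $\ell$ as follows.

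- If $|\beta_m|\ge\tau\|\mu_m\|$, choose $u'\in\{u,u^\perp\}$ with $|\mathbf e_m\cdot u'|\ge1/2$, and put $\ell(z)=(z-c_m)\cdot u'$.
- Otherwise put $\ell=1$.

The factor $\ell$ can be absorbed into $\psi_0$ or $P_0$. So (2) gives $\xi\in[0,R]$ with
$$\sum_l\mu_l[\ell f]=0,\qquad f(z)=\psi_0(z\cdot u)P_0(z\cdot u^\perp)e^{2\xi z\cdot u^\perp-|z|^2}.\tag{3}$$

We need two estimates. First, on the segment $[c_l,c_l']$ each linear factor of $P_0$ has modulus at most $|c_l|+5R$, and
$$(|c_l|+5R)^L\le(5R)^Le^{|c_l|/(5D)}.$$
Consequently, for $F=f$ or $F=\ell f$, on that segment
$$|F|+|\nabla F|\le\exp\big(2\xi c_l\cdot u^\perp-|c_l|^2+O(|c_l|+R\log R)\big).\tag{4}$$
Second, each node $y$ used in $P_0$ satisfies $|y-z_m|\ge d$ and $|(y-z_m)\cdot u|\le d/2$. Hence $|(y-z_m)\cdot u^\perp|\ge d/2$, and
$$|f(z_m)|\ge\exp\big(2\xi c_m\cdot u^\perp-|c_m|^2-O(R)\big).\tag{5}$$

Consider the term $l=m$ of (3). In the first case it equals $\beta_m(\mathbf e_m\cdot u')f(z_m)$ exactly. In the second case, (4) and (5) show that it differs from $\alpha_mf(z_m)$ by at most $\tau e^{O(R\log R)}\|\mu_m\||f(z_m)|$, and $\tau e^{O(R\log R)}\to0$. In both cases,
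$$|\mu_m[\ell f]|\ge\tfrac\tau2\|\mu_m\||f(z_m)|\ge\exp\big(-3R^2-O(R^{3/2})\big).\tag{6}$$

The terms with $l\in I_{4R}\setminus\{m\}$ are zero. Indeed, $\ell f$ vanishes at both nodes of such a doublet, and to second order when the nodes coincide.

For $l\notin I_{4R}$ we have
$$b_l\le e^{-8R^2}b_l^{1/2}\le e^{-8R^2}e^{(|c_l|-|c_l|^2)/2},\qquad 2R|c_l|\le4R^2+|c_l|^2/4 .$$
By (4) and the separation of the bases, these terms contribute at most
$$e^{-4R^2+O(R\log R)}\sum_le^{-|c_l|^2/4+O(|c_l|)}=e^{-4R^2+O(R\log R)} .$$
For large $R$ this is smaller than the bound in (6), contradicting (3). The claim follows.

*Step 3: counting.* Since $1\le|I_R|=O(R^2)$, there are arbitrarily large $R$ with $|I_{4R}|\le17|I_R|$. For such $R$, let $Z=\{z_l:l\in I_R\}$. This set is $d$-separated and lies in $B(0,R+1+d)$.

Choose a maximal subset of $\Pi_jZ$ whose points are more than $2w$ apart. The corresponding strips are disjoint. Each contains at least $L-1$ of the $2|I_{4R}|\le34|Z|$ nodes. By maximality, $\Pi_jZ$ is covered by at most $34|Z|/(L-1)$ intervals of length $4w$.

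Now scale by $1/d$, and observe that
$$\frac{R+1+d}{d}\cdot\frac{34}{L-1}\longrightarrow\frac{68D}{\delta}.$$
Since $w$ can be arbitrarily small, Lemma 1 applies with $K=70D/\delta$. It gives $\kappa\le280D/(\pi\delta)<90D/\delta$. ∎

### C. Uniform excitation

**Theorem 4.** *If $D\le\kappa\delta/90$, the pattern is uniformly exciting.*

*Proof.* We first establish a local statement. There are $M_0,\eta_0>0$ such that
$$\max_{q\in\mathcal P\cap E}|\Phi(q)|\ge\eta_0\tag{7}$$
for every normalised system, all offsets, and every closed square $E$ of side $M_0$ with a corner at $0$.

Otherwise, take counterexamples with $M_0\to\infty$ and $\eta_0\to0$. Pass to a subsequence along which the offsets modulo $D$ and the orientations of the squares converge. Each disc contains boundedly many bases, and the parameters of the corresponding doublets lie in a compact set. A diagonal argument therefore gives a limiting normalised system. The bound $\|\mu_l\|\le e^{|c_l|}$ controls the tails uniformly, so the fields converge locally uniformly. The limiting field vanishes on the limiting pattern inside an open quadrant. This contradicts Lemma 2 and proves (7).

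Put $M=2M_0$. Let $\phi,\hat\phi$ be admissible on a rectangle with sides at least $M$. Their difference $\Phi=\hat\phi-\phi$ is the field of a finite system:

- A matched pair gives a doublet with base $\hat c$, second node $c$, $\alpha=\hat a-a$ and $\beta=-a|c-\hat c|$.
- An unmatched centre gives a doublet with $h=\beta=0$.

Nodes of different doublets are at least $d$ apart, and $\sum_l\|\mu_l\|^2=\Delta^2$. Discard any zero doublets.

Call an index $m$ *dominant* if $\|\mu_l\|\le\|\mu_m\|e^{|c_l-c_m|}$ for all $l$. Given $l$, choose $m$ to maximise $\|\mu_m\|e^{-|c_m-c_l|}$. The triangle inequality shows that $m$ is dominant, and $\|\mu_l\|\le\|\mu_m\|e^{-|c_m-c_l|}$. By separation,
$$\Delta^2\le C_1\sum_{m\ \rm dominant}\|\mu_m\|^2,\tag{8}$$
where $C_1$ depends only on $\delta$.

Let $m$ be dominant. Translating by $-c_m$ and dividing by $\|\mu_m\|$ normalises the system. Also, $c_m$ is a corner of a square of side $M_0$ contained in $\mathcal Q$. By (7), there is $q_m\in\mathcal P\cap\mathcal Q\cap B(c_m,M)$ with $|\Phi(q_m)|\ge\eta_0\|\mu_m\|$.

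Dominance also gives $|\nabla\Phi|\le C_2\|\mu_m\|$ on $B(c_m,M+2)$, where $C_2$ depends only on $M$ and $\delta$. Set $\varepsilon=\min\{1,\eta_0/(4C_2)\}$. Then $|\Phi|\ge\eta_0\|\mu_m\|/2$ on $B(q_m,2\varepsilon)$. In an $\varepsilon$-survey, some sensor spends time at least $\varepsilon/v$ in this disc.

No point belongs to more than $C_3=C_3(M,\delta)$ of the discs $B(c_m,M+2)$. Summing over dominant $m$ and using (8) proves (1) with $\eta=\varepsilon\eta_0^2/(4C_1C_3)$. ∎

**Remark 2.** The proof gives no numerical value for $M$, $\varepsilon$ or $\eta$. Moreover, $\eta$ must decay rapidly as $D$ grows, because a kernel can sit at distance $D/(4k)$ from every track. The theorem says that no further deterioration occurs as the region and the number of kernels grow.

## IV. Choice of Headings

For $k\ge3$, write $u_3=s_1u_1+s_2u_2$ and let $Uq=(s_1\Pi_1q,s_2\Pi_2q)$. In the coordinates $(x,y)=Uq$, the projections are nonzero multiples of
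$$x,\qquad y,\qquad x+\chi_jy\quad(3\le j\le k).$$

**Theorem 5.** *If $k\le3$, then $\kappa<\infty$. If $k\ge4$, then*
$$\frac1{8k}H^{1/(12(k-2))}\le\kappa\le C_0H^2,$$
*where $C_0$ depends only on the first three headings.*

*Proof. Lower bound.* Assume $\kappa<\infty$. For $r\ge1$, let $A$ attain $\kappa_r$, and put $n=\max_j|\Pi_jA|$. Then
$$n\le k\kappa|A|/r,\qquad r/\kappa\le|A|\le9r^2,\qquad|A|\le n^2 .$$
So $g=|A|/n^2\ge(3k\kappa)^{-2}$, and $n\to\infty$ as $r\to\infty$.

Regard $UA$ as the edge set of a bipartite graph on its two coordinate projections, each padded to size $n$. Take $X,Y$ from Theorem 2, and shrink them to a common size of at least $gn/8$.

For $x\in X$ and $y\in Y$, each path $x,y',x',y$ gives the identity
$$x+\chi_jy=(x+\chi_jy')-(x'+\chi_jy')+(x'+\chi_jy).$$
Each bracket lies in a fixed set of at most $n$ numbers. For fixed $x,y$, different paths give different triples of brackets. Hence, for $3\le j\le k$,
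$$|X+\chi_jY|\le2^{12}g^{-5}n\le2^{15}g^{-6}|X|\le(8k\kappa)^{12}|X| .$$
Theorem 3 now gives
$$|Y+\chi_4Y+\dots+\chi_kY|\le(8k\kappa)^{12(k-2)}|Y| .$$
Since $|Y|\to\infty$, Theorem 1 yields $H\le(8k\kappa)^{12(k-2)}$.

*Upper bound.* Assume $H<\infty$. It suffices to construct, for arbitrarily large $n$, a 1-separated set $X\subset[-3n,3n]$ such that
$$n/26\le|X|\le n,\qquad|X+\chi_jX|\le16H^2n\quad(3\le j\le k).\tag{9}$$
Indeed, $A=\|U\|U^{-1}(X\times X)$ is then 1-separated and lies in a disc about $0$ of radius $3\sqrt2\,n\|U\|\|U^{-1}\|$. It has at least $(n/26)^2$ points, and each projection has at most $16H^2n$ points. Lemma 1 gives $\kappa\le C_0H^2$.

For $k\le3$, add headings until there are three and use $X=\{1,\dots,n\}$ in the same way.

To obtain (9), we start from a cut-and-project set, as in [9]. We then use a random projection to remove the dependence on the discriminant.

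Under the Minkowski embedding, $\mathfrak D$ and $\mathcal O$ are lattices. Comparing lattice counts with volumes gives, for a sufficiently large fixed $W$, a number $\rho>0$ with the following property. Let $\mathfrak a\in\{\mathfrak D,\mathcal O\}$, let $J$ be an interval of length $|J|\ge W$, and let $t_l\ge1$ be equal for conjugate embeddings. Then the number of $x\in\mathfrak a\cap J$ with $|\iota_lx|\le t_lW$ for all $l\ge2$ is within a factor of two of
$$\rho\,[\mathfrak a:\mathfrak D]\,|J|\prod_{l\ge2}t_l .$$

For large $L$, put
$$Y=\{x\in\mathfrak D:\ |x|\le L,\ |\iota_lx|\le W\text{ for }l\ge2\}.$$
Then $|Y|\ge\rho L$, and any interval $J$ contains at most $2\rho\max\{|J|,W\}$ points of $Y$. A nonzero algebraic integer has norm of modulus at least one, so $Y$ is $s$-separated with $s=(2W)^{1-m}$.

The same count gives $|Y+\chi_jY|\le4\rho LH$ for $j\ge4$, and $|Y+Y|\le4\rho L\,2^m$. Since $H_l\ge2|\iota_l\chi_4|^{1/2}$ and $\chi_4\mathfrak D$ is a nonzero integral ideal,
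$$H\ge2^m[\mathcal O:\chi_4\mathfrak D]^{1/2}\ge2^m .$$
Therefore
$$|Y+\chi_jY|\le4H|Y|\qquad(3\le j\le k).\tag{10}$$

Put $n=|Y|^2$ and $h=L/n$. Then $\rho h|Y|\le1$, and $h\to0$ as $L\to\infty$. Take $L$ so large that $h\le s$. Choose $t$ uniformly in $[1,2]$, and join distinct points $(y_1,y_2),(y_1',y_2')\in Y\times Y$ when
$$|y_1-y_1'+t(y_2-y_2')|<h .$$
This requires $r=|y_2-y_2'|\ge s$ and $|y_1-y_1'|\le3r$. It then happens with probability at most $2h/r$.

The expected degree of each vertex is consequently at most
$$\sum_{y_2'\ne y_2}2\rho\max\{6r,W\}\frac{2h}r\le24\rho h|Y|+\frac{8\rho^2W^2h}{s}\le25$$
for large $L$. For some $t$, Turán's theorem gives an independent set of at least $n/26$ vertices.

Let $X$ be its image under $(y_1,y_2)\mapsto(y_1+ty_2)/h$. This set is 1-separated and lies in $[-3n,3n]$. Finally, $|X+\chi_jX|\le|Y+\chi_jY|^2$, so (10) gives (9). ∎

**Corollary 1.** *Fix the kernel width and $\delta$. A set of headings is uniformly exciting at every spacing $D$ if and only if four of the headings have a transcendental cross-ratio.*

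*Proof.* By Theorem 5, the condition is equivalent to $\kappa=\infty$. Apply Theorem 4 and Proposition 1. ∎

## V. Mobile Sensor Network

In this section and the next, the pattern is uniformly exciting, and the rectangle and survey are as in Definition 1.

Suppose first that the centres are known and the readings are exact. Sensor $i$ accumulates
$$\Lambda_i=\int_0^{\min(t,T)}\mathcal K(x_i)\mathcal K(x_i)^\top,\qquad\lambda_i=\int_0^{\min(t,T)}\mathcal K(x_i)\phi(x_i),$$
and runs the consensus law of [2], with scalar gains $\gamma,\zeta>0$:
$$\dot{\hat a}_i=-\gamma(\Lambda_i\hat a_i-\lambda_i)-\gamma\zeta\sum_jl_{ij}(\hat a_i-\hat a_j).\tag{11}$$
The weights $l_{ij}$ define a connected undirected graph. Let $\nu$ be the smallest positive eigenvalue of its Laplacian, with $\nu=1$ if $N=1$.

**Assumption 1.** During $[0,T]$, no sensor spends more than a time $\tau_0$ in any unit disc.

**Proposition 2.** *Under Assumption 1, the errors $\tilde a_i=\hat a_i-a$ satisfy, for $t\ge T$,*
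$$\sum_i|\tilde a_i(t)|^2\le e^{-2\gamma(t-T)/C_5}\sum_i|\tilde a_i(0)|^2,\qquad C_5=\frac{2Nv}\eta\Big(1+\frac{C_4}{\zeta\nu}\Big)+\frac1{\zeta\nu},$$
*where $C_4$ depends only on $\delta$ and $\tau_0$. In particular, the rate is independent of the number and positions of the centres.*

*Proof.* By Cauchy–Schwarz,
$$|\mathcal K^\top a|^2\le\Big(\sum_l\mathcal K^l\Big)\sum_l\mathcal K^l\,(a^l)^2 .$$
Separation bounds the first factor, and Assumption 1 bounds each $\int_0^T\mathcal K^l(x_i)\,dt$. Hence $\Lambda_i\le C_4I$.

Write $\tilde a_i=\bar a+w_i$ with $\sum_iw_i=0$. Since $\lambda_i=\Lambda_ia$, equation (11) gives
$$\frac d{dt}\sum_i|\tilde a_i|^2\le-2\gamma V,\qquad V=\sum_i\tilde a_i^\top\Lambda_i\tilde a_i+\zeta\nu\sum_i|w_i|^2\ge0 .$$
For $t\ge T$, inequality (1) yields
$$\frac\eta v|\bar a|^2\le\sum_i\bar a^\top\Lambda_i\bar a\le2\sum_i\tilde a_i^\top\Lambda_i\tilde a_i+2C_4\sum_i|w_i|^2\le2\Big(1+\frac{C_4}{\zeta\nu}\Big)V .$$
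Thus $\sum_i|\tilde a_i|^2=N|\bar a|^2+\sum_i|w_i|^2\le C_5V$, and the bound follows. ∎

## VI. Unknown Centres

In [2], inexact centres lead to error bounds containing explicit powers of $p$. Inequality (1) removes these powers for the present routes.

**Proposition 3.** *Let one sensor satisfy Assumption 1 and run (11), with exact readings and with $\delta$-separated centres $\hat c_l\in\mathcal Q$. If $|\hat c_l-c_l|\le\epsilon_c<\delta/2$ for all $l$, then its limiting estimate satisfies*
$$|\hat a-a|\le C\epsilon_c|a|,$$
*where $C$ depends only on $\delta$, $\tau_0$ and $v/\eta$.*

*Proof.* The excitation matrix for the centres $\hat c_l$ is positive definite. So the estimate converges to the least-squares fit with those centres, whose residual is no larger than that of the weights $a$.

The difference between the $l$th true and assumed kernels is at most $C(\delta)\epsilon_ce^{-|q-c_l|^2/2}$. The Cauchy–Schwarz argument of Proposition 2 therefore bounds the integrated squared residual by $C(\delta,\tau_0)\epsilon_c^2|a|^2$. Each $c_l$ is matched with $\hat c_l$, so $|\hat a-a|\le\Delta$. Now apply (1). ∎

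The same survey also suffices when neither the positions nor the number of the centres is known.

**Proposition 4.** *Let the readings $y_i(t)$ of an admissible field $\phi$ have total integrated squared error at most $\mathcal E$. Every admissible $\hat\phi$ with $\sum_i\int_0^T|\hat\phi(x_i)-y_i|^2dt\le\mathcal E$ satisfies*
$$\Delta(\phi,\hat\phi)\le2\sqrt{v\mathcal E/\eta}.$$
*In particular, exact readings determine the number, positions and weights of all kernels of nonzero weight.*

*Proof.* By the triangle inequality, the left side of (1) is at most $4\mathcal E$. ∎

**Remark 3.** Finding such a field $\hat\phi$ is a nonconvex problem. Proposition 4 bounds the error of any solution but does not provide an algorithm.

## VII. Examples

*Whole radians.* For the headings $0,1,2,3$,
$$\chi_4=\frac{\sin3\,\sin1}{\sin^22}=1-\frac1{4\cos^21}.$$
This number is transcendental by Lindemann's theorem. The pattern is therefore uniformly exciting for every $D$, $\delta$ and kernel width, although its length per unit area is only $4/D$.

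*Whole degrees.* Sines of rational multiples of $\pi$ are algebraic. So every finite collection of such headings fails once $D/\delta$ is large enough.

*Rational slopes.* Take slopes $0,\infty,1,b/b'$, where $b/b'\ne0,1$ is in lowest terms. Then $\chi_4=b/b'$ and $H=|b|+|b'|$.

The fourth slope $-1$ gives the usual pattern with $45^\circ$ between headings. Lemma 1, applied to $\mathbb Z^2\cap B(0,R)$, gives $\kappa\le8\sqrt2/\pi^2$. By Proposition 1, this pattern fails for all $D\ge14\delta$.

The fourth slope $-1-1/b$, with $b$ a positive integer, has $H=2b+1$. These headings approach those of the $45^\circ$ pattern as $b\to\infty$. Nevertheless, the spacing guaranteed by Theorems 4 and 5 tends to infinity.

## VIII. Conclusion

For planar Gaussian fields of a common width with separated centres, a lawnmower survey of a large rectangle can be planned without knowing the centres. The largest safe spacing is $\kappa\delta$, up to factors depending only on the number of headings. It is unlimited exactly when four headings have a transcendental cross-ratio. Explicit stability constants, the exact threshold, and an adaptive law that also learns the centres remain open, as do unequal widths and higher dimensions.
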